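\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\biboptions{numbers,sort&compress}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{defin}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{A short convergence proof for greedy block nonlinear Kaczmarz methods with momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the linear convergence theorems of Jiang, Bao, Xing and Li for two greedy block nonlinear Kaczmarz methods with momentum, where the Jacobi matrix may be rank deficient. A weighted mean of residuals bounds the step length, and one application of convexity handles the momentum. The proof covers both methods, recovers the original constants, and shows that their dependence on the weight exponent can be removed.
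\end{abstract}

\begin{keyword}
Nonlinear equations \sep Block Kaczmarz method \sep Greedy selection \sep Heavy ball momentum
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec1}

This paper concerns the iterative solution of
\begin{equation}\label{system}
f(x)=0,
\end{equation}
for a continuously differentiable map $f=(f_1,\dots,f_m)^T$ from a set $\mathcal D\subseteq\mathbb R^n$ to $\mathbb R^m$. The system is consistent and may have many solutions.

For linear systems, the method of Kaczmarz \cite{K37} projects onto one equation at a time. Strohmer and Vershynin \cite{SV09} analyzed a random choice of the equation, and Bai and Wu \cite{BW18} restricted the choice to equations with large residuals. Loizou and Richt\'arik \cite{LR20} proved linear convergence of randomized methods with heavy ball momentum through a two-term recursion for the squared error. Su et al.\ \cite{SHZX23} sharpened the coefficients of that recursion in their study of the greedy method.

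For nonlinear systems, Wang et al.\ \cite{WLBG22} projected onto a linearized equation. Lv et al.\ \cite{LBXL23} gave greedy block versions that need no pseudoinverse, and Ye and Yin \cite{YY24} introduced weights depending on an exponent $q$. Jiang, Bao, Xing and Li \cite{JBXL25} added momentum, obtaining the RBWNK-m and MRWNK-m methods. Their Theorems 3.1 and 3.2 state that both methods converge linearly to the solution nearest to the initial point, without a full column rank hypothesis. The proof uses five lemmas and two appendices. As in \cite{SHZX23}, it expands the squared error and estimates the cross terms separately. Ding, Wang and Zou \cite{DWZ26} recently used a similar expansion for adaptive momentum.

We prove the two theorems of \cite{JBXL25} from a single short lemma. There are three simplifications.
\begin{itemize}
\item After the weights are normalized, the numerator of the step is a mean of large residuals. This replaces the comparison of the $2$-, $q$- and $(2q-2)$-norms, H\"older's inequality, the block sizes and the cases according to the parity of $q$.
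\item The new error is $1+2\omega$ times a convex combination of two vectors, where $\omega$ is the momentum parameter. Convexity then gives the recursion, and no cross term with the previous iterate appears.
\item We measure the error from a projection of the initial point, which turns out to be a solution because it is the limit of the iterates. No preliminary lemma on solutions of minimal distance is needed.
\end{itemize}
Normalizing the weights is a device familiar from surrogate constraint methods for linear inequalities \cite{YM92}, and a uniform lower bound on the greedily selected residuals is the basis of \cite{SHZX23}. We also keep three known ingredients: the null space invariance used for Landweber iteration \cite{HNS95}, the inner product estimate for one step \cite{YY24,JBXL25}, and the way of solving the scalar recursion \cite{LR20}. All of them are proved below.

Section~\ref{sec2} fixes the notation and recalls the two components of the methods. Section~\ref{sec3} states the methods and proves their convergence, and Section~\ref{sec4} concludes.

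\section{Notations and Preliminaries}\label{sec2}

We write $[m]=\{1,\dots,m\}$ and use the Euclidean inner product and norm. The Jacobi matrix $f'(x)$ has rows $f_i'(x)$, and a subscript $\tau\subseteq[m]$ selects the rows indexed by $\tau$. For a nonzero matrix $A$, the null space is $\mathcal N(A)$ and the smallest nonzero singular value is $\sigma_{\min}(A)$. Thus $\|Av\|\ge\sigma_{\min}(A)\|v\|$ whenever $v\perp\mathcal N(A)$.

\subsection{The residual-based weighted step}

Given a point $x_k$, an index set $\tau_k$ and an integer $q\ge2$, the RBWNK method \cite{YY24} moves to $x_k-d_k$, where
\begin{equation}\label{step}
d_k=\frac{\eta_k^Tf_{\tau_k}(x_k)}{\|f'_{\tau_k}(x_k)^T\eta_k\|^2}\,f'_{\tau_k}(x_k)^T\eta_k,
\qquad
\eta_k^{(i)}=|f_i(x_k)|^{q-2}f_i(x_k),\quad i\in\tau_k.
\end{equation}
This formula covers even and odd $q$. Each weight has the sign of the corresponding $f_i(x_k)$, and $d_k$ does not change when $\eta_k$ is multiplied by a positive number.

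\subsection{The heavy ball term}

Polyak's heavy ball method \cite{P64} adds a fixed multiple of the preceding displacement to each step. For the step \eqref{step} and $\omega\in[0,1)$, it reads
\begin{equation}\label{iteration}
x_1=x_0,\qquad x_{k+1}=x_k-d_k+\omega(x_k-x_{k-1}),\quad k\ge1.
\end{equation}

\section{Main Results}\label{sec3}

\subsection{The two greedy methods with momentum}

Let $M_k=\max_{i\in[m]}|f_i(x_k)|^2$. The methods of \cite{JBXL25} consist of \eqref{iteration} with the index sets
\begin{align*}
\text{RBWNK-m:}\quad&\tau_k=\Big\{i:\ |f_i(x_k)|^2\ge\tfrac12\big(M_k+\tfrac1m\|f(x_k)\|^2\big)\Big\},\\
\text{MRWNK-m:}\quad&\tau_k=\big\{i:\ |f_i(x_k)|^2\ge\rho M_k\big\},\qquad 0<\rho\le1.
\end{align*}
For RBWNK-m we set $\rho=1$. Since $M_k\ge\|f(x_k)\|^2/m$, both rules satisfy
\begin{equation}\label{greedy}
\tau_k\ne\emptyset,\qquad |f_i(x_k)|\ge\sqrt{\rho/m}\,\|f(x_k)\|\quad\text{for all } i\in\tau_k.
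\end{equation}
Stopping tolerances only truncate the sequence, so we let the iteration end only when $f(x_k)=0$. As in \cite{JBXL25}, the iterates are understood to lie in the domain $\mathcal D$ of $f$. Remark~\ref{rem:domain} gives a condition that guarantees this.

\subsection{Convergence analysis}

\begin{defin}
The map $f$ satisfies the local tangential cone condition in $\mathcal D$ with constant $\xi\in[0,\frac12]$ if
\begin{equation}\label{cone}
|f_i(u)-f_i(v)-f_i'(u)(u-v)|\le\xi\,|f_i(u)-f_i(v)|\qquad\text{for all }u,v\in\mathcal D,\ i\in[m].
\end{equation}
\end{defin}

The following hypotheses are those of \cite[Assumption 3.1]{JBXL25}.

\begin{asm}\label{asm}
\leavevmode
\begin{itemize}
\item[(i)] The set $\mathcal D$ is closed and bounded, and $f$ is continuously differentiable on it.
\item[(ii)] Condition \eqref{cone} holds.
\item[(iii)] The system \eqref{system} has a solution $x_*\in\mathcal D$.
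\item[(iv)] The space $N=\mathcal N(f'(x_*))$ is contained in $\mathcal N(f'(x))$ for every $x\in\mathcal D$.
\end{itemize}
\end{asm}

We take $f'(x_*)\ne0$, so that $\sigma_{\min}$ is defined, and put
\[
\sigma=\sigma_{\min}(f'(x_*)),\qquad
\alpha=\max_{i\in[m]}\sup_{x\in\mathcal D}\|f_i'(x)\|^2,\qquad
\kappa_0=\frac{\rho\,\sigma^2}{m\alpha(1+\xi)^2}.
\]
Let $x^\dagger$ be the orthogonal projection of $x_0$ onto $x_*+N$, and let $e_k=x_k-x^\dagger$. Then
\begin{equation}\label{error}
e_1=e_0\perp N,\qquad e_{k+1}=(1+\omega)e_k-d_k-\omega e_{k-1}.
\end{equation}
By (iv), $f'(y)(x^\dagger-x_*)=0$ for all $y\in\mathcal D$. Hence \eqref{cone}, applied to the pairs $(x,x_*)$ and $(x_*,x)$, gives
\begin{equation}\label{cone2}
|f_i(x)-f_i'(y)(x-x^\dagger)|\le\xi\,|f_i(x)|\qquad\text{for }x\in\mathcal D,\ y\in\{x,x_*\},\ i\in[m].
\end{equation}

\begin{lem}\label{lem}
Let Assumption~\ref{asm} hold, and let $x_k$ be an iterate of either method. If $f(x_k)=0$, then $x_k=x^\dagger$. Otherwise $d_k$ is well defined, and
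\begin{equation}\label{two}
\langle d_k,e_k\rangle\ge(1-\xi)\|d_k\|^2,\qquad \|d_k\|^2\ge\kappa_0\|e_k\|^2.
\end{equation}
\end{lem}

\begin{proof}
The earlier steps $d_j$ are linear combinations of gradients, so they are orthogonal to $N$ by (iv). Induction in \eqref{error} gives $e_k\perp N$. By \eqref{cone2} with $y=x_*$,
\begin{equation}\label{bound}
\sigma\|e_k\|\le\|f'(x_*)e_k\|\le(1+\xi)\|f(x_k)\|,
\end{equation}
which proves the first assertion.

Now let $f(x_k)\ne0$. By \eqref{greedy} we have $\eta_k\neq0$, so we may rescale it to have $\sum_{i\in\tau_k}|\eta_k^{(i)}|=1$. Put
\[
s=\eta_k^Tf_{\tau_k}(x_k)=\sum_{i\in\tau_k}|\eta_k^{(i)}|\,|f_i(x_k)|,
\qquad
g=\sum_{i\in\tau_k}\eta_k^{(i)}f_i'(x_k)^T.
\]
Then $s\ge\sqrt{\rho/m}\,\|f(x_k)\|>0$ by \eqref{greedy}, and $\|g\|\le\sqrt\alpha$ by the triangle inequality. Moreover, \eqref{cone2} with $y=x=x_k$ gives $|s-\langle g,e_k\rangle|\le\xi s$. In particular $g\ne0$, and $d_k=sg/\|g\|^2$ satisfies
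\[
\frac{\langle d_k,e_k\rangle}{1-\xi}\ \ge\ \frac{s^2}{\|g\|^2}=\|d_k\|^2\ \ge\ \frac{\rho\,\|f(x_k)\|^2}{m\alpha}\ \ge\ \kappa_0\|e_k\|^2,
\]
where the last inequality is \eqref{bound}.
\end{proof}

\begin{thm}\label{thm}
Let Assumption~\ref{asm} hold, and let $\omega\in[0,1)$ and $0<\kappa\le\kappa_0$. Define
\[
a_1=1+3\omega+2\omega^2-(1-2\xi+3\omega-4\omega\xi)\kappa,\qquad a_2=\omega+2\omega^2,
\]
\[
p=\frac{a_1+\sqrt{a_1^2+4a_2}}{2},\qquad b=p-a_1.
\]
If $a_1+a_2<1$, then $a_1+a_2\le p<1$, and the iterates of RBWNK-m or MRWNK-m satisfy
\begin{equation}\label{rate}
\|x_{k+1}-x^\dagger\|^2\le p^k(1+b)\|x_0-x^\dagger\|^2.
\end{equation}
Furthermore, $x^\dagger$ is the unique solution of \eqref{system} nearest to $x_0$.
\end{thm}

\begin{proof}
By \eqref{error}, the vector $e_{k+1}/(1+2\omega)$ is the convex combination of $e_k-d_k/(1+\omega)$ and $-e_{k-1}$ with weights proportional to $1+\omega$ and $\omega$. Convexity of $\|\cdot\|^2$, followed by the two inequalities of \eqref{two} in turn, yields
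\begin{align}
\|e_{k+1}\|^2
&\le(1+2\omega)\Big[(1+\omega)\Big\|e_k-\frac{d_k}{1+\omega}\Big\|^2+\omega\|e_{k-1}\|^2\Big]\notag\\
&\le(1+2\omega)\Big[(1+\omega)\|e_k\|^2-\Big(1-2\xi+\frac{\omega}{1+\omega}\Big)\|d_k\|^2+\omega\|e_{k-1}\|^2\Big]\notag\\
&\le a_1\|e_k\|^2+a_2\|e_{k-1}\|^2.\label{recursion}
\end{align}
The last line also uses
\[
(1+2\omega)\Big(1-2\xi+\frac{\omega}{1+\omega}\Big)\ge(1+2\omega)(1-2\xi)+\omega=1-2\xi+3\omega-4\omega\xi\ge0.
\]

By their definitions, $p,b\ge0$, $p-b=a_1$ and $pb=a_2$. So \eqref{recursion} says that
\[
\|e_{k+1}\|^2+b\|e_k\|^2\le p\,\big(\|e_k\|^2+b\|e_{k-1}\|^2\big),
\]
and iterating down to $e_1=e_0$ proves \eqref{rate}. The identity $(1-p)(1+b)=1-a_1-a_2>0$ gives $a_1+a_2\le p<1$.

Thus the iterates converge to $x^\dagger$ or, by Lemma~\ref{lem}, stop there. Since $\mathcal D$ is closed, $x^\dagger\in\mathcal D$. By \eqref{cone2} with $y=x_*$, the solutions of \eqref{system} are exactly the points of $\mathcal D$ in $x^\dagger+N=x_*+N$. The projection $x^\dagger$ is therefore the unique solution nearest to $x_0$.
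\end{proof}

\begin{rem}[The theorems of Jiang et al.]
In \cite{JBXL25}, Assumption~\ref{asm} is imposed at the solution nearest to $x_0$, so $x_*=x^\dagger$. Since $q\ge2$, we may choose
\[
\kappa=m^{2-q}\kappa_0=\frac{m^{1-q}\rho\,\sigma_{\min}^2(f'(x^\dagger))}{\alpha(1+\xi)^2}.
\]
Theorem~\ref{thm} then becomes \cite[Theorem 3.1]{JBXL25} for RBWNK-m, where $\rho=1$, and \cite[Theorem 3.2]{JBXL25} for MRWNK-m. The range of $\omega$, the rate and the prefactor are identical. The choice $\kappa=\kappa_0$ is larger by the factor $m^{q-2}$ and gives a bound independent of $q$.
\end{rem}

\begin{rem}[The domain]\label{rem:domain}
The iterates stay in $\mathcal D$ automatically if $\mathcal D$ contains the closed ball with center $x^\dagger$ and radius $\|e_0\|$. Indeed, $\sigma^2\le\sum_i\|f_i'(x_*)\|^2\le m\alpha$ gives $\kappa\le1$, and hence $a_1\ge0$. The proof of \eqref{recursion} needs only $x_1,\dots,x_k\in\mathcal D$, so $a_1+a_2<1$ implies $\|e_{k+1}\|\le\|e_0\|$ by induction.
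\end{rem}

\section{Conclusion}\label{sec4}

The convergence theorems for RBWNK-m and MRWNK-m follow from the two step estimates \eqref{two} and the convexity of the squared norm. The proof uses the index sets only through \eqref{greedy} and the weights only through their signs. It therefore applies unchanged to any selection rule satisfying \eqref{greedy} and any weights with the signs of the $f_i(x_k)$. Like the original bound, \eqref{rate} does not explain the acceleration by momentum observed in the experiments of \cite{JBXL25}.

\end{document}
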